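# Estimating Complier Average Causal Effects for Clustered RCTs When Only Service Recipients Are Recruited

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schochet (2022) showed that inverse probability weighting (IPW) estimators of three complier effects are consistent and asymptotically normal in clustered RCTs where the treatment changes who is served. That theorem requires a study sample that includes nonrecipients and is balanced across the research groups. This article removes both requirements. Suppose that service recipients are recruited along with a fraction $\rho\ge 0$ of nonrecipients. We develop estimators that reduce to Schochet's at $\rho=1$. Under explicit conditions on the covariates, they remain asymptotically normal at $\rho=0$, without monotonicity. With $m$ clusters and one continuous covariate, the best attainable error for the always-taker, combined complier and intention-to-treat effects has exact order $\min\{1,[m(\rho+\delta^2)]^{-1/2}\}$, where $\delta$ measures the treatment effect on service receipt. We also cover entry and consent effects, and prove consistency when the logit links are replaced by unknown log-concave links.

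## 1. Introduction

In many clustered randomized controlled trials (RCTs), people enter the study only after their cluster has been randomized, and only if they are picked for services. A trial that trains clinic staff to treat back pain, for example, may enroll the patients whom the staff decide to treat. If the training changes those decisions, the treatment and control samples are not comparable. The study may also have no record of the patients who were passed over.

Schochet [1] defined three complier average causal effect (CACE) estimands for trials in which the treatment affects service receipt. He proved that IPW estimators of them are consistent (his Results 1–3) and derived their normal limits, assuming ignorability and logit models for receipt. His theorem has two requirements on recruitment. The sample must contain nonrecipients, so that the logit models can be fit, and its composition must be unaffected by the treatment. He left unbalanced samples as an open problem.

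This article shows that both requirements can be dropped. Randomization implies that recipients in the two research groups are selected from the same population. Comparing their covariates therefore reveals the ratio of the two receipt probabilities. Under the logit models that [1] already assumes, this ratio typically determines both probabilities, provided that the treatment affects receipt.

We prove the following.

1. Consistency and asymptotic normality hold for any positive sampling fraction of nonrecipients. They also hold with no nonrecipients, given one suitable continuous covariate or five suitable binary ones (Result 1). The intention-to-treat (ITT) effect for the whole population is recovered as well.
2. With a continuous covariate, we find the cost of the missing nonrecipients up to a constant factor (Results 2 and 3). The bounds give a necessary and sufficient condition for consistent estimation.
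3. The same method corrects for treatment effects on study entry or consent, with no data on those who stay out (Result 4).
4. The logit form is not essential. Consistency holds for unknown log-concave links when the two research groups select on different indices (Result 5).

Section 2 reviews earlier work. Sections 3 and 4 set out the framework and estimands. Section 5 presents the estimators and main results, Section 6 gives the two extensions, and Section 7 concludes. Proofs are in the appendices.

## 2. Related Literature

Principal score methods have advanced along several lines. Ding and Lu [2] develop weighting estimators, and Jiang et al. [3] develop multiply robust ones. Hayden et al. [4] use the conditional independence of the two intermediate outcomes, as we do, and Tong et al. [5] replace it by a specified odds ratio. Chen et al. [6] give sharp bounds when principal ignorability fails. These methods all use covariates for people with both values of the intermediate variable.

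The closest work concerns recruitment bias. Li et al. [7] show that the effect for the overall population generally cannot be estimated from recruited people alone. Papadogeorgou et al. [8] weight the recruited sample to estimate effects for the recruited population and, under monotonicity, for principal strata. The identification of the CACE-T estimand below is in substance theirs. They do not model the two recruitment probabilities separately, and they do not identify the overall effect. We show what such models add: the other complier effects without monotonicity, the overall effect, and the exact rate at which each can be learned.

Our between-group likelihood comes from the biased sampling models of Gilbert et al. [9]. Lancaster and Imbens [10] and Lele and Keim [11] identify a logit model from a selected sample paired with a representative one. In our setting neither sample is representative. Hastie and Fithian [12] warn that such identification can rest heavily on the link, which motivates Result 5. The loss of identification as the treatment effect on receipt vanishes has the structure studied by Andrews and Cheng [13].

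The proofs adapt four ideas from other fields. These are the pole argument for identifying neural networks [14], compactness arguments for inverse bounds in mixture models [15], a splitting lemma for product tensors [16, 17], and uniqueness arguments for additive index models [18].

## 3. Notation and Potential Outcomes Framework

There are $m$ clusters, of which $mp$ are treated, for a fixed $0<p<1$. Let $T_j$ be the treatment indicator. Cluster $j$ contains $n_j\ge0$ members of the target (ITT) population.

Person $i$ has a $1\times k$ covariate vector $X_{ij}$ that includes an intercept. In research condition $t\in\{1,0\}$, the person has a service receipt indicator $R_{ij}(t)$, an outcome $Y_{ij}(t)$ and a recruitment indicator $S_{ij}(t)$. The realized values are $r_{ij}$, $y_{ij}$ and $s_{ij}$. We observe $T_j$, and we observe $(X_{ij},r_{ij},y_{ij})$ when $s_{ij}=1$. We do not observe $n_j$.

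The cluster records are independent and identically distributed, with arbitrary dependence within a cluster. Symbols without subscripts refer to a typical person, so that $E[G]=E[\sum_iG_{ij}]/\bar n$, where $\bar n=E[n_j]>0$. Write $\Lambda(u)=1/(1+e^{-u})$ and let $|\cdot|$ be the Euclidean norm. The first six assumptions are numbered as in [1].

***(A1): No interference between clusters.*** Potential values depend only on the assignment of the person's own cluster.

***(A2): Complete randomization.*** The treated clusters are chosen at random, independently of the cluster records.

***(A3′): Recruitment through service receipt.*** For a known $\rho\in[0,1]$,

$$\Pr(S(t)=1\mid X,R(t),Y(t))=R(t)+\rho\,(1-R(t)).$$

This replaces the condition (A3) of no recruitment bias in [1], which corresponds to $\rho=1$. For $\rho<1$, treatment effects on receipt generally unbalance the samples. The case $\rho=0$ also covers trials that recruit nonrecipients in an unknown way, even one that depends on outcomes and research group, because those records can be set aside.

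***(A4): Ignorability.*** $E[Y(t)\mid R(1),R(0),X]=\mu^t(X)$ for both $t$, and $R(1)\perp R(0)\mid X$.

This follows from (A4a) and (A4b) in [1], where the second part is stated in words and used in the proofs. The functions $\mu^t$ are unrestricted. We do not assume a zero effect for never-takers.

***(A5)–(A6): Positive, correctly specified scores.*** The propensity scores are

$$e^t(X)=\Pr(R(t)=1\mid X)=\Lambda(X\alpha^t).$$

The regularity conditions are left unstated in [1]. We use the following.

***(A7): Regularity.*** For a known constant $B\ge2$, we have $n_j\le B\bar n$, $|X|\le B$, $|\alpha^t|\le B$ and $E[Y(t)^2]\le B$. The smallest eigenvalue of $E[X^\top X]$ is at least $1/B$.

Clusters may thus be arbitrarily large, provided that none is far larger than average.

## 4. Estimands

Each estimand is the mean of $Y(1)-Y(0)$ over a union of principal strata. Let $\omega(X)$ be the conditional probability of belonging to that union. By (A4), the estimand and its population share are

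$$\tau=\frac{E[\omega(X)\{\mu^1(X)-\mu^0(X)\}]}{\pi},\qquad \pi=E[\omega(X)].\tag{1}$$

Table 1 lists the three complier estimands of [1] and the ITT estimand. It also shows the weights $w^t(r,X)$ used when everyone is recruited. They satisfy $E[w^t(R(t),X)\mid X]=\omega(X)$.

**Table 1. Estimands and full-sample weights**

| Estimand | Population | $\omega$ | $w^1(r,X)$ | $w^0(r,X)$ |
|---|---|---|---|---|
| $\tau_{CACE\text{-}T}$ | Served under treatment | $e^1$ | $r$ | $e^1$ |
| $\tau_{CACE\text{-}TC}$ | Served in either condition | $e^1+e^0-e^1e^0$ | $r+(1-r)e^0$ | $r+(1-r)e^1$ |
| $\tau_{11}$ | Served in both conditions | $e^1e^0$ | $re^0$ | $re^1$ |
| $\tau_{ITT}$ | Everyone | $1$ | $1$ | $1$ |

## 5. IPW Estimators

### 5.1. Weights

A recruited person in research group $t$ receives the weight

$$W^t=(1-r)\,w^t(0,X)+r\left\{\rho\,w^t(1,X)+(1-\rho)\frac{\omega(X)}{e^t(X)}\right\}.\tag{2}$$

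The last term lets recipients stand in for the nonrecipients who were not recruited. By (A3′) and (A4),

$$E[S(t)W^t\mid X]=\omega(X),\qquad E[S(t)W^tY(t)\mid X]=\omega(X)\mu^t(X).\tag{3}$$

For candidate coefficients $\theta=(\theta^1,\theta^0)$, put $e^t_\theta(X)=\Lambda(X\theta^t)$. Let $W_{ij}(\theta)$ be (2) evaluated at these scores, with $W_{ij}=0$ for those not recruited. Define

$$\tau_m(\theta)=\bar y^1(\theta)-\bar y^0(\theta),\qquad 
\bar y^t(\theta)=\frac{\sum_{j:T_j=t}\sum_iW_{ij}(\theta)y_{ij}}{\sum_{j:T_j=t}\sum_iW_{ij}(\theta)}.\tag{4}$$

Our estimator is $\hat\tau=\tau_m(\hat\theta)$, with $\hat\theta$ defined below. The share estimator $\hat\pi$ is the sum of the treatment group weights divided by the corresponding sum for the ITT estimand. Ratios with a zero denominator are set to zero.

### 5.2. Propensity Score Estimation

Let $\ell_\theta=\log(e^1_\theta/e^0_\theta)$, and let $\ell_*$ be its value at the truth $\theta_*=(\alpha^1,\alpha^0)$. Bayes' rule gives

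$$\Pr(T=1\mid X,r=1)=\Lambda\!\left(\ell_*(X)+\log\frac p{1-p}\right),\tag{5}$$

and, when $\rho>0$,

$$\Pr(r=1\mid X,T=t,s=1)=\Lambda(X\alpha^t-\log\rho).\tag{6}$$

With $\phi(b,u)=bu-\log(1+e^u)$, we combine the two log-likelihoods:

$$L_j(\theta)=\sum_is_{ij}\left\{(1-\rho)\,r_{ij}\,\phi\!\left(T_j,\ \ell_\theta(X_{ij})+\log\frac p{1-p}\right)+\phi\!\left(r_{ij},\ X_{ij}\theta^{T_j}-\log\rho\right)\right\}.\tag{7}$$

The second term is omitted when $\rho=0$. Let $\hat\theta$ maximize $\sum_jL_j(\theta)$ over $\Theta=\{|\theta^1|,|\theta^0|\le2B\}$. At $\rho=1$, (7) consists of the two ordinary logit likelihoods, and (4) gives estimators (10) and (16) of [1].

To see why (5) can suffice, suppose that the treatment multiplies the odds of receipt by a constant $\lambda\ne1$. Then

$$e^1(X)/e^0(X)=\lambda+(1-\lambda)e^1(X).$$

The observable ratio is a rescaled logistic curve, whose midpoint and steepness reveal $\alpha^1$. The information fades as $\lambda\to1$. In general, we measure the size of the service receipt effect by

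$$\delta^2=\text{smallest eigenvalue of }E\big[\{e^1(X)-e^0(X)\}^2X^\top X\big].\tag{8}$$

Thus $\delta>0$ exactly when the covariates are not collinear among people whose receipt probability the treatment changes.

### 5.3. Asymptotic Distributions and Standard Errors

Let $\hat H=-m^{-1}\sum_j\nabla^2L_j(\hat\theta)$, and let $W^t_+$ be the total weight in research group $t$. For a cluster with $T_j=t$, put

$$\hat\Phi_j=(2t-1)\frac m{W_+^t}\sum_iW_{ij}(y_{ij}-\bar y^t)+\nabla\tau_m^\top\hat H^{-1}\nabla L_j,\tag{9}$$

with all terms evaluated at $\hat\theta$. Define $\hat\sigma^2=m^{-1}\sum_j(\hat\Phi_j-\bar\Phi^{T_j})^2$, where $\bar\Phi^t$ is the group mean. Centering within groups is needed because the score for (5) has mean zero only after the groups are pooled.

**Result 1.** *Assume (A1), (A2), (A3′) and (A4)–(A7), with the distribution and $\rho$ fixed. Suppose that any one of the following holds.*

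*(a) $\rho>0$.*

*(b) $\delta>0$ and $X=(Z,V)$, where $Z$ is a single covariate that is continuously distributed given $V$ and has a nonzero coefficient in both logit models.*

*(c) $X=(Z,V)$, where $Z$ consists of five binary covariates whose 32 patterns all have positive probability given $V$. For each of the five, the two logit coefficients are nonzero and unequal.*

*Then, for every row of Table 1, $\hat\tau$ and $\hat\pi$ are consistent and asymptotically normal at rate $\sqrt m$. In particular, $\sqrt m(\hat\tau-\tau)\xrightarrow{d}N(0,\sigma^2)$ and $\hat\sigma^2\xrightarrow{p}\sigma^2$.*

Case (a) with $\rho=1$ is the theorem of [1] for the weighted differences in means. Cases (b) and (c) allow $\rho=0$. The other covariates $V$ may be discrete or continuous. Case (c) is relevant because baseline forms often yield only categorical variables. We do not claim that five is the smallest possible number.

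### 5.4. The Cost of Missing Nonrecipients

Result 1 does not describe what happens when $\rho$ and $\delta$ are both small. For this we use a quantitative form of the covariate condition in (b). The interval $[0,1]$ is only a normalization.

***(A8): One continuous predictor.*** $X=(Z,V)$, where the scalar $Z$ has a conditional density given $V$ that is at least $1/B$ on $[0,1]$. Its coefficient in each logit model is at least $1/B$ in absolute value.

Define

$$\eta_m=\min\left\{1,\ \frac1{\sqrt{m(\rho+\delta^2)}}\right\}.\tag{10}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $B$, $k$ and $p$.

**Result 2.** *Under (A1), (A2), (A3′) and (A4)–(A8), for all $m$, $\rho$ and $\delta$ and every row of Table 1,*

$$E\min\{1,|\hat\tau-\tau|\}\le C\eta_m,\qquad E\min\{1,|\hat\pi-\pi|\}\le C\eta_m.$$

*For $\tau_{CACE\text{-}T}$, the first bound improves to $C/\sqrt m$, even when $\rho=\delta=0$.*

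The estimator does not need to know $\delta$. The next result shows that no estimator has a better rate, near any covariate distribution and any coefficients.

**Result 3.** *Fix $m$, $\rho$ and one of $\tau_{CACE\text{-}TC}$, $\tau_{11}$ and $\tau_{ITT}$. Fix any covariate distribution and coefficients that satisfy (A7) and (A8). There are two distributions $P$ and $P'$, satisfying the assumptions of Result 2 with $2B$ in place of $B$, such that every estimator $\tilde\tau$ has*

$$\max_{Q\in\{P,P'\}}E_Q\min\{1,|\tilde\tau-\tau(Q)|\}\ge c\,\eta_m.$$

*Here $P$ has the given covariate distribution and coefficients, and the value of (8) under $P'$ lies in $[\delta/2,2\delta]$. If $\rho=\delta=0$, then $P$ and $P'$ give the same distribution of the observed data.*

Under (A8), therefore, these three estimands can be estimated with uniformly vanishing error **if and only if $m(\rho+\delta^2)\to\infty$**. Up to a constant, a service receipt effect of size $\delta$ is worth as much as recruiting a fraction $\delta^2$ of the nonrecipients.

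## 6. Extensions

### 6.1. Entry and Consent Effects

The recruitment biases named in [1] include treatment effects on entry and consent, which can occur separately from service receipt. Consider the following alternative to (A3′).

***(A3″): Unbalanced recruitment.*** $\Pr(S(t)=1\mid X,R(t),Y(t))=\Lambda(X\gamma^t)$ for unknown $\gamma^t$ with $|\gamma^t|\le B$.

Estimate $(\gamma^1,\gamma^0)$ from (7) with $\rho=0$, treating every recruited person as a recipient. Estimate $\alpha^t$ by ordinary logit among those recruited in group $t$. Then use (4) with the weights $w^t(r,X)/\Lambda(X\gamma^t)$.

**Result 4.** *Assume (A1), (A2), (A3″) and (A4)–(A7). Suppose that condition (b) or (c) of Result 1 holds for the recruitment models $\Lambda(X\gamma^t)$. Then the conclusions of Result 1 hold for the estimands of the full target population, with (9) computed from the stacked parameters and summed log-likelihoods.*

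### 6.2. Unknown Links

In this subsection only, $X$ excludes the intercept. Let $\mathcal G$ be the set of functions $g$ on $[-B,B]$ such that $g,g',g'',g'''$ are bounded by $B$, $g'''$ is $B$-Lipschitz, and $g''\le-1/B$. We replace both (A3′) and the logit models by the following.

***(A6′): Unknown links and recruitment rates.*** Only recipients are used. Given $(X,Y(t))$, a recipient in group $t$ is recruited with an unknown constant probability $\kappa_t>0$. For unknown $g_t\in\mathcal G$ and unit vectors $\beta^t$,

$$\kappa_te^t(X)=\exp g_t(X\beta^t).$$

For $B$ large enough, this includes logit and probit models with nonzero slopes, and the two links may differ. We maximize (7) with $\rho=0$ over $(g_1,g_0,\beta^1,\beta^0)$ and use the fitted functions as the scores in (2) and (4).

**Result 5.** *Assume (A1), (A2), (A4), (A6′), and the bounds on $n_j$, $X$ and $Y(t)$ in (A7). Let the support of $X$ be the closure of a connected open set $\Omega$. Suppose that $\beta^1$ and $\beta^0$ are not parallel, and that the functions $g_t(x\beta^t)$ are not both quadratic on $\Omega$. Then the estimators of $\tau_{CACE\text{-}T}$, $\tau_{11}$ and $\tau_{ITT}$ are consistent.*

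*Suppose also that $\kappa_1=\kappa_0=1$ and that $n^1=\sum_jT_jn_j$ is known. Rescale both fitted scores by a common factor so that the sum of $1/\hat e^1$ over treated recipients equals $n^1$. Then the estimator of $\tau_{CACE\text{-}TC}$ is also consistent.*

## 7. Conclusions

The complier effects of [1] can be estimated without a balanced ITT sample and, often, without any nonrecipients. Under ignorability and the logit models, the difference between the two groups' recipients identifies the selection process that produced it. The rate (10) indicates when sampling nonrecipients is worthwhile: it changes the order of the error once $\rho$ exceeds $\delta^2$.

There are limits. With no nonrecipients, the data cannot be used to check that mean outcomes are unrelated to receipt given the covariates. Normal intervals are justified for a fixed distribution and may be unreliable when $m(\rho+\delta^2)$ is small. The criterion (7) is not concave for $\rho<1$, and our results concern its global maximizer. We have not studied small-sample performance by simulation. The limit distribution under unknown links remains open.

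## Appendix A. Recovering Two Logit Models from Their Ratio

Let $f=\log\Lambda$, so that $f'(u)=1/(1+e^u)$, $f''=-\Lambda(1-\Lambda)$ and $f(-u)=f(u)-u$. In this appendix $a,b,\tilde a,\tilde b,u,w$ are affine functions of $z$, and $|a|$ is the norm of the coefficient vector. Put

$$D=f(\tilde a)-f(\tilde b)-f(a)+f(b).$$

**Lemma 1.** *Let $z$ be scalar, let $a\ne b$, and let $J\subset\mathbb R$ have an accumulation point.*

*(i) If $a$ and $b$ are nonconstant and $D=0$ on $J$, then $\tilde a=a$ and $\tilde b=b$.*

*(ii) If $b$ is nonconstant and $uf'(a)=wf'(b)$ on $J$, then $u=w=0$.*

**Proof.** By analyticity, both identities extend to $\mathbb R$.

(i) For $a=a_0+a_1z$, let $K_a=a_1^2\Lambda'(a)$, the negative second derivative of $f(a)$. Then $K_a=K_{-a}$, and $K_a=0$ for constant $a$. For $a_1\neq0$, the complex poles of $K_a$ are

$$-a_0/a_1+\mathrm i\pi(2n+1)/|a_1|,\qquad n\in\mathbb Z.$$

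Among finitely many nonconstant affine functions that are distinct up to sign, choose one with the largest $|a_1|$. Its pole with $n=0$ is not a pole for any of the others. Hence the corresponding functions $K_a$ are linearly independent.

Differentiating $D=0$ twice gives $K_a+K_{\tilde b}=K_b+K_{\tilde a}$.

If $b\ne-a$, independence forces $\tilde a=\pm a$ and $\tilde b=\pm b$. The three choices that involve a minus sign give $D=-a$, $D=b$ and $D=b-a$. None of these is zero.

If $b=-a$, then $f(\tilde a)-f(\tilde b)=a$ and $K_{\tilde a}=K_{\tilde b}$. So either $\tilde a$ and $\tilde b$ are both constant, or $\tilde b=\pm\tilde a$. Since $a$ is nonconstant, only $\tilde b=-\tilde a$ is possible, and then $\tilde a=a$.

(ii) The identity reads $u(1+e^b)=w(1+e^a)$. Exponentials with distinct slopes are linearly independent over the polynomials. If $a$ and $b$ have different slopes, the term $ue^b$ must vanish, so $u=w=0$. If their slopes agree, then $u=w$ and $ue^b=we^a$. Since $a\neq b$, again $u=w=0$. ∎

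The next lemma is the source of the rate (10). It is global in $(\tilde a,\tilde b)$, and its constant does not deteriorate as $a-b\to0$.

**Lemma 2.** *Let $z$ be scalar. Suppose that $|a|,|b|,|\tilde a|,|\tilde b|\le M$ and that the slopes of $a$ and $b$ are at least $1/M$ in absolute value. Put $d=a-b$ and $\tilde d=\tilde a-\tilde b$. There is $c_M>0$ such that*

$$\|D\|_{L^2[0,1]}\ge c_M\,\big(|\tilde d-d|+|d|\,|\tilde b-b|\big).$$

**Proof.** Let $\varrho$ denote the expression in parentheses. If the claim fails, there is a sequence with $\varrho>0$ and $\|D\|/\varrho\to0$. Pass to a subsequence along which all the bounded quantities below converge. Since $\varrho$ is bounded, the limiting functions satisfy $D=0$.

*Case 1: $a\ne b$ in the limit.* By Lemma 1(i), $\varrho_1=|\tilde a-a|+|\tilde b-b|\to0$. Also $\varrho\le(1+2M)\varrho_1$, so $\|D\|/\varrho_1\to0$. A first-order expansion gives $uf'(a)=wf'(b)$ in the limit, with $|u|+|w|=1$. This contradicts Lemma 1(ii).

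*Case 2: $a=b$ in the limit.* Then $\tilde a=\tilde b$ in the limit as well, so $d,\tilde d\to0$. We have the exact identity

$$D=(\tilde d-d)\int_0^1f'\big(\tilde b+d+s(\tilde d-d)\big)\,ds+d\,(\tilde b-b)\int_0^1\!\!\int_0^1f''\big(b+s(\tilde b-b)+s'd\big)\,ds\,ds'.$$

Divide by $\varrho$ and take limits. This gives

$$uf'(\tilde b)+\lambda w_1w_2\int_0^1f''\big(b+s(\tilde b-b)\big)\,ds=0.\tag{A.1}$$

Here $u=\lim(\tilde d-d)/\varrho$ and $\lambda=\lim|d||\tilde b-b|/\varrho$, so $|u|+\lambda=1$. The functions $w_1$ and $w_2$ have norm one and are the limiting directions of $d$ and $\tilde b-b$, where the direction of zero is chosen arbitrarily. Since $f'>0$, we must have $\lambda>0$.

If $\tilde b=b$ in the limit, (A.1) becomes $u(1+e^{-b})=\lambda w_1w_2$. As $b$ is nonconstant, this forces $u=0$ and then $w_1w_2=0$, a contradiction.

If $\tilde b\ne b$ in the limit, then $w_2=(\tilde b-b)/|\tilde b-b|$. Now (A.1) becomes $(u+w)f'(\tilde b)=wf'(b)$ with $w=\lambda w_1/|\tilde b-b|\ne0$. This contradicts Lemma 1(ii). ∎

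**Lemma 3.** *Let $z\in\{0,1\}^5$. Suppose that in each coordinate the slopes of $a$ and $b$ are nonzero and unequal. Then both conclusions of Lemma 1 hold with $J=\{0,1\}^5$.*

**Proof.** (i) We first prove a special case of the splitting theorem of [16], by a stabilizer argument of the kind used in [17]. Suppose that $\sum_{i=1}^nc_i\exp(\sum_lb_{il}z_l)$ vanishes on the cube, that all $c_i\neq0$, and that no proper nonempty subsum vanishes. We claim that at most $n-2$ of the vectors $q_l=(e^{b_{il}})_{i\le n}$ are nonconstant.

Let $E_l\subset\mathbb R^n$ be the span of the entrywise products of subsets of $q_1,\dots,q_l$, with $E_0$ the constants. Since $(c_i)$ is orthogonal to $E_5$, the chain $E_0\subset\dots\subset E_5$ has at most $n-2$ strict inclusions. If the claim fails, then $E_l=E_{l-1}$ for some nonconstant $q_l$. Thus $q_lE_{l-1}\subset E_{l-1}$, and hence $q_lE_5\subset E_5$.

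The indicator $\chi$ of a level set of $q_l$ is a polynomial in $q_l$, so $\chi E_5\subset E_5$. The subsum over that level set therefore vanishes on the cube. This contradiction proves the claim.

Now $D=0$ is equivalent to

$$e^{-b}+e^{-\tilde a}+e^{-b-\tilde a}-e^{-\tilde b}-e^{-a}-e^{-\tilde b-a}=0.$$

Partition the six terms into minimal vanishing subsums. By the claim, there are at most four coordinates in which some subsum has unequal slopes. Choose a coordinate $l$ that is not among them.

Each subsum is then an exponential in $z_l$ times a function of the other coordinates. So it vanishes for all real $z_l$ when the other coordinates are binary. Lemma 1(i), applied on each such line, gives $\tilde a=a$ and $\tilde b=b$.

(ii) The identity reads $(u-w)+e^bu-e^aw=0$. Consider the operator $F\mapsto F|_{z_l=1}-e^\beta F|_{z_l=0}$, applied to an exponential times an affine function.

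If $\beta$ is the exponential's slope in coordinate $l$, the affine factor becomes constant. A second such operator, in another coordinate, then removes the term. For any other $\beta$, the operator multiplies the remaining slopes of the affine factor by a nonzero number, and it does the same to a constant factor. Operators in different coordinates commute.

Fix a coordinate $j$. Use two of the other four coordinates to remove $u-w$, and the last two to remove $e^aw$. What remains of $e^bu$ shows that $u$ has zero slope in coordinate $j$. So $u$ is constant, and the same operators then give $u=0$. Hence $w=0$. ∎

## Appendix B. Proofs of Results 1–3

For a function $G$ of a person's $(T,s,X,r,y)$, let $\mathbb E_mG=(m\bar n)^{-1}\sum_{j}\sum_iG_{ij}$. Its expectation $\mathbb EG$ is the person-level mean when $T$ is an independent Bernoulli($p$) variable. We condition on the assignment, so the clusters form two independent i.i.d. samples. By the Cauchy–Schwarz inequality and $n_j\le B\bar n$,

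$$\operatorname{Var}(\mathbb E_mG)\le B\,\mathbb E[G^2]/m.$$

Suppose that $\mathbb E|U|^2\le C$, and that $F_\theta$ and its $\theta$-derivatives through order $k+1$ are bounded by $C$ on $\Theta$. Since $\Theta\subset\mathbb R^{2k}$ is bounded and convex, the Sobolev inequality bounds the supremum of a function on $\Theta$ by the $L^2$ norms of its derivatives through order $k+1$. Applying the variance bound to each derivative gives

$$E\sup_{\theta\in\Theta}\big|(\mathbb E_m-\mathbb E)(UF_\theta)\big|^2\le C/m.\tag{B.1}$$

Let $l_\theta$ be the summand in (7) and $l_*$ its value at $\theta_*$. Write $h=(h^1,h^0)=\theta-\theta_*$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $X$.

By (5) and (6), $\mathbb E(l_*-l_\theta)$ is a sum of two expected Bernoulli Kullback–Leibler divergences. The receipt probabilities are at least $c$. Over the relevant ranges, $\Lambda'\ge c$ in (5) and $\Lambda'\ge c\rho$ in (6). Using also $\|\ell_\theta-\ell_*\|\le C|h|$ to remove the factor $1-\rho$, we obtain

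$$\mathbb E(l_*-l_\theta)\ge c\,\big(\|\ell_\theta-\ell_*\|^2+\rho|h|^2\big).\tag{B.2}$$

Finally, let $\bar\tau(\theta)$ be (4) with each sum replaced by its expectation. By (1) and (3), $\bar\tau(\theta_*)=\tau$. The weights have bounded derivatives on $\Theta$, and recipients have weight at least $c$. So $\bar\tau$ is $C$-Lipschitz, and (B.1) with $U=1$ and $U=y$ gives

$$E\min\Big\{1,\ \sup_\Theta|\tau_m-\bar\tau|\Big\}\le C/\sqrt m.\tag{B.3}$$

The same statements hold for the ratio that defines $\hat\pi$, so we treat only $\hat\tau$.

### B.1. Proof of Result 1

We first show that $\theta_*$ is the unique maximizer of $\mathbb El_\theta$ and that the Hessian there is nonsingular. In case (a), both facts follow from (B.2).

So let $\rho=0$. Any maximizer satisfies $\ell_\theta=\ell_*$ almost surely. The negative Hessian at $\theta_*$ is a mean of $\nabla\ell\,\nabla\ell^\top$ with a positive weight function. A null vector $h$ therefore satisfies

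$$(Xh^1)f'(X\alpha^1)=(Xh^0)f'(X\alpha^0)\quad\text{almost surely.}$$

For either identity, condition on $V$ and regard $a=X\alpha^1$ and $b=X\alpha^0$ as affine functions of $Z$.

In case (b), Lemma 1 gives $Xh^1=Xh^0=0$ for almost every $V$ at which $a\ne b$. Hence $(e^1-e^0)Xh^t=0$ almost surely, and $\delta>0$ gives $h=0$. In case (c), Lemma 3 gives $Xh^t=0$ almost surely, and (A7) gives $h=0$.

By (B.1) and compactness, $\hat\theta\xrightarrow{p}\theta_*$, which is interior to $\Theta$. Also by (B.1), the sample Hessian and $\nabla\tau_m$ converge uniformly. With $H$ the limit of $\hat H$, Taylor expansion gives

$$\sqrt m(\hat\theta-\theta_*)=H^{-1}m^{-1/2}\sum_j\nabla L_j(\theta_*)+o_p(1),$$

$$\sqrt m(\hat\tau-\tau)=m^{-1/2}\sum_j\Phi_j+o_p(1).$$

Here $\Phi_j$ is (9) with the estimated quantities replaced by their limits.

The $\Phi_j$ have finite variance and are i.i.d. within each research group, and $E\sum_j\Phi_j=0$. The central limit theorem gives the normal limit, with

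$$\sigma^2=p\operatorname{Var}(\Phi_j\mid T_j=1)+(1-p)\operatorname{Var}(\Phi_j\mid T_j=0).$$

Lastly, $|\hat\Phi_j-\Phi_j|\le o_p(1)\sum_i(1+|y_{ij}|)$, with the same $o_p(1)$ factor for all $j$. Hence $m^{-1}\sum_j(\hat\Phi_j-\Phi_j)^2\xrightarrow{p}0$, and so $\hat\sigma^2\xrightarrow{p}\sigma^2$. ∎

### B.2. Proof of Result 2

Let $\Delta=\alpha^1-\alpha^0$ and $\Sigma=E[(X\Delta)^2X^\top X]$. Define the seminorm

$$N(h)^2=|h^1-h^0|^2+(h^0)^\top\Sigma h^0+\rho|h|^2.$$

Since $|e^1-e^0|\le|X\Delta|$ and $\delta\le B$,

$$N(h)^2\ge c(\rho+\delta^2)|h|^2.\tag{B.4}$$

*Curvature.* Condition on $V$ and apply Lemma 2, using the density bound in (A8). As $Z$ is bounded, any affine function satisfies $|u(Z)|\le C|u|$. Therefore

$$\|\ell_\theta-\ell_*\|^2\ge c\,E\big[\{X(h^1-h^0)\}^2+(X\Delta)^2(Xh^0)^2\big].$$

With (B.2) and (A7), this gives

$$\mathbb E(l_*-l_\theta)\ge cN(h)^2\quad\text{for all }\theta\in\Theta.\tag{B.5}$$

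*Sampling error.* Move from $\theta_*$ to $\theta$ in two straight steps. First add $h^0$ to both coefficient vectors, and then add $h^1-h^0$ to the first.

During the first step, the derivative of $\ell$ is $-Xh^0$ times the difference between the two scores. That difference is $X\Delta$ times an average of $\Lambda'$. In particular,

$$\|\ell_\theta-\ell_*\|\le CN(h).\tag{B.6}$$

For the second term of (7), note that

$$\frac{\partial}{\partial u}\phi(r,u-\log\rho)=(1-r+\rho r)\,\frac{r-(1-r)e^u}{e^u+\rho}.$$

Integrating these derivatives gives

$$l_\theta-l_*=(X\Delta)(Xh^0)F_{1\theta}+X(h^1-h^0)F_{2\theta}+s(1-r+\rho r)\{TXh^1+(1-T)Xh^0\}F_{3\theta}.$$

Each $F_{i\theta}$ meets the conditions of (B.1), uniformly in $\rho$. The last term is absent when $\rho=0$.

The three factors in front of the $F_{i\theta}$ are the inner products of $\Sigma^{1/2}h^0$, $h^1-h^0$ and $\sqrt\rho\,h$ with, respectively,

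$$U_1=\Sigma^{-1/2}X^\top(X\Delta),\qquad U_2=X^\top,\qquad U_3=\frac{s(1-r+\rho r)}{\sqrt\rho}\,(TX,(1-T)X)^\top.$$

If $\Sigma$ is singular we use its pseudoinverse, noting that $X^\top(X\Delta)$ lies in the range of $\Sigma$ almost surely.

We have $\mathbb E|U_1|^2\le k$ and $\mathbb E|U_2|^2\le B^2$. By (A3′), $\mathbb E|U_3|^2\le B^2(\rho+\rho^2)/\rho\le2B^2$. So (B.1) yields a random variable $\xi$ with $E\xi^2\le C/m$ and

$$|(\mathbb E_m-\mathbb E)(l_\theta-l_*)|\le\xi N(h)\quad\text{for all }\theta\in\Theta.$$

*Conclusion.* Since $\mathbb E_m(l_{\hat\theta}-l_*)\ge0$, (B.5) gives $N(\hat\theta-\theta_*)\le C\xi$. The general bound now follows from (B.3), (B.4) and the Lipschitz property of $\bar\tau$.

For CACE-T, the treatment group weight is $r$, which does not involve $\theta$. In the control group,

$$E[S(0)W^0(\theta)\mid X]=\rho\,e^1_\theta+(1-\rho)\,e^0\exp\ell_\theta,$$

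and the conditional mean of $S(0)W^0(\theta)Y(0)$ is $\mu^0(X)$ times this. By the Cauchy–Schwarz inequality and (B.6),

$$|\bar\tau(\theta)-\tau|\le C\big(\rho|h|+\|\ell_\theta-\ell_*\|\big)\le CN(h).$$

This gives the bound $C/\sqrt m$. ∎

### B.3. Proof of Result 3

*Construction.* Let $F$ be the given covariate distribution. Choose a unit vector $v$ with $E[(e^1-e^0)^2(Xv)^2]=\delta^2$. For $\varepsilon\geq 0$, define

$$e^t_\varepsilon(x)=\Lambda\{x(\alpha^t+\varepsilon v)\},\qquad\nu_\varepsilon(dx)=\frac{e^0(x)}{2e^0_\varepsilon(x)}F(dx).$$

Let $\omega_\varepsilon$ and $\ell_\varepsilon$ be computed from these scores.

Under $P_\varepsilon$, a cluster contains one person with covariates in $dx$ with probability $\nu_\varepsilon(dx)$, and otherwise has no eligible member. Given $X$, the two receipt indicators are independent with probabilities $e_\varepsilon^t(X)$. Nonrecipients are recruited by an independent coin with probability $\rho$. Replacing the person by identical copies gives the same construction with larger clusters.

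Let $Y(0)$ be independent standard normal noise, and set $Y(1)=Y(0)+\psi(X)/B$, where

$$\psi(x)=\frac{\partial}{\partial\varepsilon}\log\frac{\omega_\varepsilon(x)}{e^0_\varepsilon(x)}\bigg|_{\varepsilon=0}=(xv)\,q(x).$$

Direct differentiation gives, for the three estimands,

$$q_{11}=1-e^1,\qquad q_{ITT}=-(1-e^0),\qquad q_{CACE\text{-}TC}=-\frac{(1-e^0)(e^1)^2}{\omega}.$$

In each case $0<|q|\le1$.

Both $\log\Lambda$ and $\log\Lambda'$ are 1-Lipschitz. So $\nu_\varepsilon$ and $e^1_\varepsilon-e^0_\varepsilon$ differ from their values at zero by factors between $\exp(-B\varepsilon)$ and $\exp(B\varepsilon)$. For $\varepsilon\le c$, the law $P_\varepsilon$ therefore satisfies all the assumptions with $2B$, and its value of (8) lies in $[\delta/2,2\delta]$.

*The observed laws are close.* Compare one cluster under $P_\varepsilon$ and $P_0$. The law of $y$ given $(T,X,r)$ is the same under both. The other observed events change as follows.

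- The probability of a control recipient at $x$ is unchanged.
- The probability of a treated recipient at $x$ is multiplied by $\exp(\ell_\varepsilon-\ell_0)$, where $|\ell_\varepsilon-\ell_0|\le C\varepsilon|xv||e^1-e^0|$.
- Recruited nonrecipients have total probability at most $\rho$, and their density is multiplied by $1+O(\varepsilon)$.
- The probability of observing nobody is at least $1/2$ under $P_0$, and it changes by $O(\varepsilon(\delta+\rho))$.

The chi-squared divergence for one cluster is thus at most $C\varepsilon^2(\rho+\delta^2)$. In particular, it is zero when $\rho=\delta=0$.

Take $\varepsilon=c_0\eta_m$ for a small constant $c_0$. The divergence for all $m$ clusters is then at most $\exp(Cc_0^2)-1\le1$. So the total variation distance is at most $1/2$.

*The estimands differ.* We have

$$B\,\tau(P_\varepsilon)=\frac{\int\psi\,\omega_\varepsilon\,d\nu_\varepsilon}{\int\omega_\varepsilon\,d\nu_\varepsilon}.$$

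Its second derivative in $\varepsilon$ is bounded. Its first derivative at zero is the variance of $\psi$ under the law proportional to $\omega\,dF$. It remains to show that this variance is at least $c$.

Given $V$, we can write $\psi=u(z)q(z)$, where $u=Xv$ is affine in $z$. Suppose that $u\ne0$ and that $uq$ is constant on $[0,1]$, and hence on $\mathbb R$. As $q$ has no real zero, the constant is nonzero. Then $u$ has no real zero, so $u$ and $q$ are both constant.

However, by (A8), each of the three functions $q$ tends to zero at one end of the real line. For CACE-TC this follows from $|q|\le e^1$. So $uq$ is not constant on $[0,1]$.

By compactness of the set of coefficients, and homogeneity in $u$,

$$\inf_{\lambda\in\mathbb R}\int_0^1(uq-\lambda)^2\,dz\ge c|u|^2.$$

Using $\omega\ge c$, (A8) and (A7), the variance is at least $cE[(Xv)^2]\ge c$. Hence $\tau(P_\varepsilon)-\tau(P_0)\ge c\varepsilon$ when $c_0$ is small enough.

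The loss $\min\{1,|\cdot|\}$ is a metric. So the sum of the two risks is at least the distance between the estimands times one minus the total variation distance. This proves the result with $P=P_0$ and $P'=P_\varepsilon$. ∎

## Appendix C. Proofs of Results 4 and 5

### C.1. Proof of Result 4

Under (A3″), relation (5) holds among recruited people with $\Lambda(X\gamma^t)$ in place of $e^t$. By Section B.1, the expected criterion for $(\gamma^1,\gamma^0)$ has a unique maximizer at the truth, with nonsingular Hessian.

Recruitment is independent of $R(t)$ given $X$, and its probability is at least $c$. The ordinary logit criteria for the $\alpha^t$ therefore have the same two properties.

The new weights satisfy (3) and have bounded derivatives in the stacked parameter. The rest of Section B.1 applies, with the order of the derivatives in (B.1) raised to $2k+1$. ∎

### C.2. Proof of Result 5

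*Identification.* Suppose that another choice of links in $\mathcal G$ and unit vectors gives the same log ratio almost surely. By continuity,

$$g_1(x\beta^1)-g_0(x\beta^0)-\tilde g_1(x\tilde\beta^1)+\tilde g_0(x\tilde\beta^0)=0\quad\text{on }\Omega.\tag{C.1}$$

Group the four terms by direction, putting parallel vectors together.

The $n$th tensor powers of at most $n+1$ pairwise nonparallel vectors are linearly independent. To isolate one of them, contract with $n$ vectors that are not orthogonal to it, chosen so that each of the others is orthogonal to at least one.

Differentiating (C.1) three times therefore shows that the sum within each group has zero third derivative. One of the first two terms is not quadratic, so it cannot be alone in its group. Hence there are at most three groups. Differentiating twice now shows that the sum within each group has zero second derivative.

Along their directions, the first and fourth terms of (C.1) have negative second derivatives, and the other two have positive ones. Each group must contain both signs. Since $\beta^1$ and $\beta^0$ are not parallel, $\tilde\beta^1$ is parallel to $\beta^1$ and $\tilde\beta^0$ is parallel to $\beta^0$.

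Differentiating once shows that both group sums are constant on the connected set $\Omega$. Thus $\tilde g_t(x\tilde\beta^t)=g_t(x\beta^t)+\lambda$ on $\Omega$, with the same constant $\lambda$ for both $t$.

*Consistency.* By the Arzelà–Ascoli theorem, the parameter set is compact. The person-level criterion depends continuously on the parameter in the supremum norm. The variance bound in Appendix B and a finite covering then give uniform convergence of the sample criterion.

The expected criterion is maximized exactly where (C.1) holds. By compactness, the fitted scores satisfy

$$\hat e^t=\exp(\lambda_m)\,\kappa_te^t\,\{1+o_p(1)\}$$

uniformly on $\Omega$, for some bounded random $\lambda_m$.

At $\rho=0$, the treatment and control weights are $(1,e^1/e^0)$ for CACE-T, $(e^0,e^1)$ for $\tau_{11}$, and $(1/e^1,1/e^0)$ for ITT. In each case the constant factors cancel from the weighted means in (4). Consistency follows from (3), whose right sides are now multiplied by $\kappa_t$, and the law of large numbers.

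If $\kappa_1=\kappa_0=1$, the sum of $1/e^1$ over treated recipients, divided by $n^1$, converges in probability to one. After the stated rescaling, $\hat e^t=e^t\{1+o_p(1)\}$ uniformly for both $t$. This gives consistency for CACE-TC. ∎
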